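# Consistency and Rote Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental learner sees each example once and afterwards has access only to what it chose to keep. We ask how much it must keep if every hypothesis has to agree with all $L$ examples seen so far.

For every class of functions there is a gap. Either all but a constant number of the examples must be kept, however many auxiliary bits are allowed, or memory $O(L^{2/3}\log^3 L)$ suffices. For two-valued functions the second bound improves to $O(\sqrt L)$. Both exponents are optimal.

In the two-valued case one forbidden configuration, the grid, decides between the alternatives, and the bounds depend polynomially on its size. This gives a criterion for consistent learning of Boolean functions with small memory and confirms a conjecture of Wiehagen and Zeugmann.

## 1. Introduction

A hypothesis is *consistent* if it agrees with all data received so far. Wiehagen and Zeugmann (1995) showed that this natural requirement can rule out learning in polynomial time, unless $\mathcal P=\mathcal{NP}$. They asked which data a learner ought to disregard. They also conjectured that their results extend to incremental learning of Boolean functions, and they asked for conditions that tell when consistency is expensive.

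For an incremental learner the basic expense is memory. Consistency can always be achieved by *rote learning*, that is, by keeping all the data. So two questions arise.

(1) For which classes can a consistent learner do better than rote learning?

(2) If it can do better, how much can it save?

We answer the second question for all classes of functions. If a consistent learner can be sure of discarding an unbounded number of examples, however slowly that number grows, then another consistent learner needs only $O(L^{2/3}\log^3L)$ examples and bits. For two-valued functions $O(\sqrt L)$ suffices. Neither exponent can be lowered, even by randomization. No assumption is made on the class or on the order of the data.

We answer the first question for all two-valued classes. Rote learning is necessary if and only if the class contains arbitrarily large *grids*. If the largest grid has side $g$, then a whole batch of examples, of any length, can be absorbed at a cost polynomial in $g$. For example, intervals on the line are learned consistently from two stored examples, whereas unions of two intervals require rote learning.

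Incremental learning in the limit goes back to Wiehagen (1976). Learners storing selected examples were studied by Floyd (1989) and by Lange and Zeugmann (1996), and consistent iterative learners by Jain, Lange and Zilles (2007). The classical positive result is the closure algorithm for intersection-closed classes, cf. Helmbold, Sloan and Warmuth (1990) and Hanneke (2024). If all data are available at once, our problem becomes sample compression, cf. Littlestone and Warmuth (1986). There finite VC dimension gives bounded size (Moran and Yehudayoff, 2016), and weak compression can be amplified (David, Moran and Yehudayoff, 2016).

Lower bounds have been known for particular classes. Daumé et al. (2012) and Kane et al. (2019) treat half-planes in communication models. Knoblauch and Diethe (2026) treat learners whose output must satisfy a stream of clauses. The closest work is that of Chen, Papadimitriou and Peng (2022), who construct a class on which continual learning needs large memory, even with arbitrary hypotheses. The simplest instance of their class is a grid, and Theorem 3(2) below adapts their argument. We show that this obstruction is the only one. As far as we know, that converse, the two gaps and their optimality are new.

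Section 2 contains the definitions. Section 3 treats arbitrary functions, and Section 4 two-valued ones. Section 5 applies the results to Boolean functions and pattern languages. Open problems follow in Section 6.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. Let $U$ be a non-empty class of functions from a set $X$ to a set $Y$. An *example* is a pair $z=(x,y)$, and $f$ *agrees* with $z$ if $f(x)=y$. For a finite set or sequence $T$ of examples, $V(T)$ is the set of all $f\in U$ agreeing with every member of $T$. We call $T$ *admissible* if $V(T)\neq\emptyset$. If $Y=\{0,1\}$ and $z=(x,y)$, then $\bar z=(x,1-y)$.

A *state* consists of a finite sequence of examples and a bit string. Its *size* is the sum of their lengths.

**Definition 1.** *An incremental strategy $S$ starts in the empty state. On receiving an example, it appends the example to its sequence, deletes any entries it wishes, and rewrites its bit string. These choices depend only on the state, the example and the step number. The new state and the step number determine a hypothesis $h:X\to Y$. For each $L$, the bit strings reached on admissible inputs of length $L$ must have bounded length.*

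*$S$ is consistent iff after every admissible input its hypothesis agrees with all examples of that input.*

The bound on the bit strings may grow arbitrarily fast with $L$. It only prevents examples from an infinite domain from being copied into the bits. Hypotheses need not belong to $U$, and computation is not charged.

Let $s_S(L)$ be the largest size of a state on admissible inputs of length at most $L$. Let $e_S(L)$ be the largest number of examples held after an admissible input of length $L$.

**Definition 2.** *$U$ requires rote learning iff $L-e_S(L)$ is bounded for every consistent incremental strategy $S$.*

A *batch strategy* is defined in the same way, except that it receives a finite non-empty sequence of examples at each step. It yields an incremental strategy: collect the current batch in a buffer, and let the buffered examples override the last hypothesis.

A *randomized strategy* is a probability distribution on strategies, all obeying the same size bound. It is consistent if, for each fixed admissible input, the final hypothesis agrees with that input with probability at least $2/3$. In lower bounds we may assume that a size bound holds on inadmissible inputs too, by emptying any state that violates it.

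The *decision* of a strategy on an input, from a given state, specifies which positions survive and what the final bit string is. The final state is determined by the decision and the surviving examples.

We use the minimax theorem for finite games and two standard facts about a set system of VC dimension at most $d$.

- It has at most $(N+1)^d$ traces on any $N$ points (Sauer, 1972).
- For every finitely supported distribution and $0<\varepsilon\le1/2$, there is an *$\varepsilon$-net* of size $O((d/\varepsilon)\log(1/\varepsilon))$. This is a subset of the support meeting every set of the system that has probability at least $\varepsilon$ (Haussler and Welzl, 1987; Blumer et al., 1989).

The *distance* between two random variables is the total variation distance between their laws.

## 3. The Gap for Arbitrary Functions

### 3.1. The General Gap

**Theorem 1.** *If $U$ does not require rote learning, then $U$ has a consistent incremental strategy of size $O(L^{2/3}\log^3L)$.*

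*Proof.* We begin with an observation that will be used again in Section 4.

**Lemma A.** *Let $u$ be a sequence of examples, and let $R_1,\dots,R_\ell$ be finite non-empty sets of examples. Suppose that for every $w\in R_1\times\dots\times R_\ell$ the input $uw$ is admissible and leaves $S$ with fewer than $\ell$ examples. Then for some $i$ there are at least $|R_i|/K$ words $w$ that differ only in position $i$ and give the same state after $uw$. Here $K$ depends only on $S$ and $|u|+\ell$.*

Let $K$ bound the number of decisions. Some decision is taken on at least a fraction $1/K$ of the words, and it deletes some position $i$ of $w$. By averaging, we can fix the other positions so that at least $|R_i|/K$ words with this decision remain. They all give the same state. This proves Lemma A.

Now let $S$ be consistent with $L-e_S(L)$ unbounded. Choose $m$ with $e_S(m)<m$, and then $n$ with $e_S(m+n)<n$. Let $B$ be a finite non-empty set of examples. Let either $u$ be empty and $\ell=m$, or $|u|=m$ and $\ell=n$. Assume that $u$ together with $B$ is admissible.

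We say that $w\in B^\ell$ *stands for $z$ after $u$* if some $w'\in B^\ell$ contains $z$ and $uw$, $uw'$ give the same state.

*Claim.* There is a set $W(u,B)\subseteq B^\ell$ of $O(1+\log|B|)$ words such that every $z\in B$ has a word in $W(u,B)$ standing for it after $u$.

Let $R$ be the set of examples not yet provided for. Lemma A, with all $R_i=R$, gives one word standing for at least $|R|/K$ of them. Repeating this step proves the claim.

We define a batch strategy. On batch $B_j$ it stores $W_j=W(\text{empty word},B_j)$. For every $i\le j$ and every $u\in W_i$ it also stores $W(u,B_j)$.

After $t$ batches, call $u\in W_i$ *firm for* $(x,y)$ if the hypothesis of $S$ after $uw$ has value $y$ at $x$ for all $j$ with $i\le j\le t$ and all $w\in W(u,B_j)$. To evaluate the new hypothesis at $x$, take the least $i$ such that $W_i$ contains a word firm for some $(x,y)$, and output such a $y$. If there is no such $i$, output any value.

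Let $z=(x,y)$ occur in $B_j$. Some $u\in W_j$ gives the same state as a word containing $z$. Since $S$ is consistent, $u$ is firm for $z$. So the least $i$ above is at most $j$.

Next let $i\le j$ and $u\in W_i$ be arbitrary. Some $w\in W(u,B_j)$ stands for $z$ after $u$, so the hypothesis after $uw$ has value $y$ at $x$. Hence $u$ is not firm for any other value at $x$. The batch strategy is therefore consistent.

Finally, cut the input into batches, the $j$-th having length $j^2$. After $t$ batches there are $O(t^2\log^2t)$ stored words of bounded length. Each is specified within the stored sequence by $O(\log t)$ bits. The buffer holds at most $(t+1)^2$ examples, and $t=O(L^{1/3})$. q.e.d.

### 3.2. Optimality of the Exponent 2/3

Our randomized lower bounds use the following form of the usual information bound for the index problem. It says that a small state cannot tell a past example from a fresh one.

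**Lemma B.** *Let $a_1,\dots,a_N$ be independent random variables with finite ranges. Let $\sigma$ be a function of them with at most $2^\kappa$ values, each determining a set $I\subseteq[N]$ with $|I|\le s$. Let $M$ be a function of $\sigma$ and $(a_i)_{i\in I}$. Choose $i\in[N]$ uniformly and independently, and let $a_i'$ be an independent copy of $a_i$. Then $(M,i,a_i)$ and $(M,i,a_i')$ have distance at most $s/N+\sqrt{\kappa/N}$.*

*Proof.* We may assume $M=(\sigma,(a_i)_{i\in I})$. For a value $\mu$ of $M$, let $w(\mu)$ be the probability that the variables listed in $\mu$ take the listed values. Then $\sum_\mu w(\mu)\le2^\kappa$.

Given $M=\mu$, the other variables have their product law conditioned on an event of probability $\Pr(\mu)/w(\mu)$. Their Kullback–Leibler divergence from the product law is therefore $\ln(w(\mu)/\Pr(\mu))$. By Jensen's inequality its mean is at most $\kappa\ln2$.

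Divergence from a product law is at least the sum of the divergences of the marginals. By the inequalities of Pinsker and Jensen, the indices outside $I$ contribute at most $\sqrt{\kappa/N}$ to the distance. Those in $I$ contribute at most $s/N$. q.e.d.

Suppose that a strategy of size $s$ reads $N$ examples from a fixed state. It has at most $2^{s+1}\sum_{i\le s}\binom{s+N}{i}$ decisions. Hence there is an absolute constant $c>0$ with the following property.

$(*)$ If $N$ is large and $s\le cN$, there are at most $2^{N/1000}$ decisions. If the examples are independent, the distance in Lemma B is at most $\varepsilon:=1/20$.

The same distance bound holds for $N$ independent *blocks* of examples of total length at most $L$, provided that $s$ is at most a sufficiently small multiple of $N/\log L$. Indeed, in this case $\kappa=O(1+s\log L)$.

**Theorem 2.** *There is a class of recursive functions that does not require rote learning, but for which every consistent randomized incremental strategy has size $\Omega(L^{2/3}/\log L)$.*

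*Proof.* Let $X$ consist of the pairs $(a,q)$, where $q$ is a finite sequence of natural numbers and $1\le a<|q|$. Call $(a,|q|)$ the *type* of this point.

A *name* is a tuple $(p,a^*,b^*,y)$, where $p$ is a finite sequence, $1\le a^*<b^*\le|p|$, and $y\in\{0,1\}$. Names are coded by numbers greater than 1. Let $\delta$ be the first position at which $p$ and $q$ are both defined and differ, if there is one. The function with this name is

$$f(a,q)=\begin{cases}y,&\text{if }a=a^*\text{ and }q=p_1\cdots p_{b^*},\\0,&\text{if }\delta=a,\\1,&\text{if }\delta=|q|,\text{ unless }y=0\text{ and }(a,|q|)=(a^*,b^*),\\\text{its name},&\text{otherwise.}\end{cases}$$

We call the example given by the first line the *key*. Let $U$ be the class of these functions.

*Claim 1.* $U$ does not require rote learning.

If a name appears, the strategy keeps only that example and knows the target. Otherwise all values are 0 or 1. Define the *level* $\lambda$ of an example to be $a$ if its value is 0, and $|q|$ if its value is 1. An example of level $\lambda$ reveals $p_1\cdots p_{\lambda-1}$, and it is the key iff $q_\lambda=p_\lambda$.

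Let the *top* $\Lambda$ be the largest level seen, including that of the current example. Examples below the top can thus be tested for being the key. The strategy follows three rules.

- An example arriving at the top is kept if it is the first of its level and value. It is also kept if it has value 1, its first coordinate $a$ is a marked level, and it is the first of its type and value. Otherwise it is deleted and level $\Lambda$ is *marked*.
- An example arriving below the top is tested. One copy of the key is kept forever as the *recognized key*. Anything else is deleted.
- When the top rises, the examples kept at the old top are tested in the same way. Those other than the key are deleted unless their level is marked.

A marked level always has a stored example, so the marks can be attached to stored examples as bits. If $D$ examples have been deleted, at most $D$ levels are marked, and at most $1+(D+1)(D+2)$ examples are held. Hence $D\ge\sqrt L-O(1)$.

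The hypothesis gives the recognized key its value. At any other point $(a,q)$ it compares $q$ with the known sequence $p_1\cdots p_{\Lambda-1}$.

- If they differ at a common position, it outputs 0 when the first difference is at $a$, and 1 otherwise.
- If they do not, it outputs 0 when $a$ is marked or is the top, and no stored example of value 1 has type $(a,|q|)$. Otherwise it outputs 1.

The first rule is correct for all examples below the top other than the key. It remains to consider a past example $z$ that lies at the top or is an unrecognized key. The second rule applies to it. Moreover, $z$ arrived when its level was the top, and that level is now marked or still the top.

Let $z$ have value 0. Then no example of value 1 has appeared with the same type. If $a=\Lambda$, this is because $|q|>\Lambda$. If $z$ is the key, it follows from the definition of $f$. So the output is 0.

Let $z$ have value 1. Then $a<|q|\le\Lambda$. If $a$ is marked, it was marked before the top reached $|q|$, so an example of the type and value of $z$ is still stored. Whether or not $a$ is marked, the output is 1. This proves Claim 1.

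*Claim 2.* Inputs of length $L=3m^3$ require size $\Omega(m^2/\log m)$.

Fix a deterministic strategy whose size is a sufficiently small multiple of $m^2/\log m$. Put $P=100L$. Choose $p\in[P]^{3m}$ uniformly, and choose independent fair bits $\beta_{i,b}$ for $i\in[m]$ and $2m<b\le3m$. The *basic experiment* has $3m$ rounds.

- Round $a\le2m$ consists of $m^2$ independent examples $((a,q),0)$. The length of $q$ is uniform in $\{2m+1,\dots,3m\}$. Its first $a-1$ entries are those of $p$, and the others are uniform in $[P]$.
- Round $b>2m$ consists of $m$ blocks. Block $(i,b)$ contains $m$ examples $((2i-\beta_{i,b},\,p_1\cdots p_{b-1}e),1)$, with independent uniform $e\in[P]$.

Let $M$ be the final state. Choose $(i,b)$ uniformly and put

$$x^1=(2i-\beta_{i,b},\,p_1\cdots p_b),\qquad x^0=(2i-1+\beta_{i,b},\,p_1\cdots p_b).$$

Given $p$ and the first $2m$ rounds, the $m^2$ blocks are independent. By Lemma B, both $(M,x^0)$ and $(M,x^1)$ are within $\varepsilon$ of the pair obtained by using a fresh bit in place of $\beta_{i,b}$ in the point. So they are within $2\varepsilon$ of each other.

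*Experiment 1* overwrites a uniformly chosen example of block $(i,b)$ by $(x^1,1)$. *Experiment 0* overwrites a uniformly chosen example of round $a=2i-1+\beta_{i,b}$ by $(x^0,0)$. We show that passing to Experiment $y$ changes the law of $(M,x^y)$ by at most $\varepsilon$.

For $y=1$, condition on $b$, all the bits, $p_1\cdots p_{b-1}$, and the earlier rounds. For $y=0$, condition on $a$, on $p_1\cdots p_{a-1}$, and on the earlier rounds. In each case the affected round consists of $m^2$ independent examples, and the chosen position is uniform among them. In Experiment $y$, the example at that position is $(x^y,y)$. In the basic experiment, $(x^y,y)$ is an independent copy of it. So $(*)$ applies at the end of this round. In both experiments the later rounds arise in the same way from $x^y$, the conditioned data and fresh randomness. They cannot increase the distance.

Consequently, the probabilities of answering $y$ at $x^y$ in Experiment $y$, for $y=0,1$, sum to at most $1+4\varepsilon=1.2$.

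On the other hand, with probability at least $1-L/P$, no example other than the inserted one has $q_\lambda=p_\lambda$ at its level $\lambda$. Then the input of Experiment $y$ agrees with the function that has sequence $p$ and key $(x^y,y)$. For $y=0$ we use here that no block has the type of $x^0$. A consistent randomized strategy thus makes the sum at least $2(2/3-1/100)>1.2$, a contradiction. q.e.d.

## 4. The Gap for Two-Valued Functions

From now on $Y=\{0,1\}$.

**Definition 3.** *A row of length $k$ over $V\subseteq U$ is a sequence $(f_1,z_1),\dots,(f_k,z_k)$ with all $f_j\in V$, such that $f_j$ agrees with $z_l$ iff $j=l$. A $k$-grid consists of $k$ rows of length $k$ over $U$, such that every function of each row agrees with all examples of the other rows. The grid number $g(U)$ is the supremum of the $k$ for which there is a $k$-grid.*

We denote the entries of a grid by $(f_{i,j},z_{i,j})$. A single row is a form of the star sets of Hanneke and Yang (2015). For an example of a grid, cut $[k^2]$ into $k$ intervals of length $k$. Let $f_{i,j}$ be the indicator of the $i$-th interval without its $j$-th point, and give every example the value 0. This shows that unions of two intervals have infinite grid number.

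### 4.1. Grids Force Rote Learning

**Theorem 3.**

(1) *If $g(U)=\infty$, then $U$ requires rote learning.*

(2) *If $g(U)\ge m$, where $m$ is even and sufficiently large, then every consistent randomized strategy needs size greater than $cm$ on inputs of length $3m/2$. This holds even if the input comes in two batches.*

*Proof.* (1) Let $S$ be consistent. If $e_S(L)=L$ for all $L$, there is nothing to prove. Otherwise fix $m$ with $e_S(m)<m$, and let $n\ge1$.

Take an $N$-grid with $N$ large. All words $z_{1,a_1}\cdots z_{m,a_m}$ are admissible. By Lemma A, there are an index $i$ and a set $J$ with $|J|\ge N/K$ such that, with the other positions fixed, all $a_i\in J$ give the same state.

For an $n$-element set $E\subset J$, continue from this state with the examples $\bar z_{i,l}$, $l\in E$, in increasing order. For every $j\in J\setminus E$, the whole input with $a_i=j$ agrees with $f_{i,j}$. So the final hypothesis agrees with $z_{i,j}$ for all $j\in J\setminus E$, and with $\bar z_{i,l}$ for all $l\in E$. Different sets $E$ therefore give different states.

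Only $O(|J|^{n-1})$ of these states can omit one of the last $n$ examples, where the constant does not depend on $N$. For large $N$ this is less than $\binom{|J|}{n}$. Hence $e_S(m+n)\ge n$ for all $n$.

(2) We isolate the last phase of the argument for later use.

**Lemma C.** *Let a random experiment produce a state $M$, examples $z_1,\dots,z_m$ and an index $j$. Suppose that their joint law is within $2\varepsilon$ of one in which $j$ is uniform on $[m]$ and independent of the rest. Choose a uniform $m/2$-element set $E\subseteq[m]\setminus\{j\}$. Starting from $M$, feed $\bar z_l$, $l\in E$, in increasing order to a strategy of size at most $cm$. For large even $m$, the final hypothesis agrees with $z_j$ and with all these examples with probability less than $1/2$.*

At a cost of $2\varepsilon$, assume that $j$ is uniform and independent. Fix $M$ and the $z_l$. Now $E$ is uniform, and $j$ is uniform in its complement.

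By the count in $(*)$, at most $2^{m/1000}$ final states are possible. Each determines the set $F$ of those $l$ for which its hypothesis agrees with $\bar z_l$. Success requires $E\subseteq F$ and $j\notin F$. The probability that $E$ lies in one of the sets $F$ with $|F|\le0.9m$ is at most $2^{m/1000}\,0.9^{m/2}=o(1)$. If the set reached has $|F|>0.9m$, then, given $E$, we have $j\notin F$ with probability at most $1/5$. This proves Lemma C.

Now take an $m$-grid and feed $z_{1,a_1},\dots,z_{m,a_m}$, with independent uniform $a_i$. Choose $i$ uniformly. By $(*)$, the state, the examples of row $i$ and $j=a_i$ satisfy the assumption of Lemma C. The complete input agrees with $f_{i,a_i}$. So every deterministic strategy of size at most $cm$ succeeds with probability less than $1/2$, and (2) follows by averaging. q.e.d.

### 4.2. Grids Are the Only Obstruction

**Theorem 4.** *There is a polynomial $pol$ such that every class $U$ with $g(U)=g<\infty$ has*

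(1) *a consistent batch strategy of size at most $pol(g)\cdot t$ after $t$ batches, whatever their lengths,*

(2) *a consistent incremental strategy of size at most $pol(g)\sqrt L$.*

*Proof.* Put $k=g+1\ge2$. In this proof all rows have length $k$. Replace $U$ by its closure in the product space $\{0,1\}^X$. This changes neither the admissible inputs nor the grid number, and it makes every $V(T)$ compact.

Consider the two set systems

$$\bigl\{\{z\mid f\text{ disagrees with }z\}\bigm| f\in U\bigr\}\quad\text{and}\quad\bigl\{\{f\in U\mid f\text{ disagrees with }z\}\bigm| z\in X\times Y\bigr\}.$$

Both have VC dimension less than $k^2$, because $k^2$ shattered elements could be arranged in a square and completed to a $k$-grid.

Call a set $D$ of examples *narrow over* $V$ if no row over $V$ has all its examples in $D$. We shall cover each batch by a few narrow sets with short descriptions. These sets supply default values. Narrowness will ensure that a few stored examples account for all later exceptions.

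The covering is an analogue of the independence containers for graphs of Chudnovsky, E S and Lokshtanov (2025). Lemma D uses the idea that a digraph without large independent sets has a small fractional dominating set, cf. Harutyunyan et al. (2018). Lemma E follows the minimax method of Moran and Yehudayoff (2016).

**Lemma D.** *There is an $r=O(k^6\log k)$ such that every non-empty compact $V\subseteq U$ has a non-empty subset $C$, with $|C|\le r$, for which the set of examples agreeing with all members of $C$ is narrow over $V$.*

*Proof of Lemma D.* Say that $f$ *hits* a row if it disagrees with one of the row's examples. We need $r$ functions of $V$ that together hit every row over $V$.

First consider finitely many rows, on whose examples $V$ has only finitely many behaviours. Let $\mu$ be any distribution on these rows, and draw $k$ rows independently from $\mu$. They do not form a grid. So for some $a\neq a'$ and some $j$, the $j$-th function of the $a$-th row hits the $a'$-th row. There are fewer than $k^3$ such events, so one of them has probability at least $k^{-3}$. Fixing the $a$-th row, we obtain a function of $V$ that hits a $\mu$-random row with probability at least $k^{-3}$.

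By the minimax theorem, there is a finitely supported distribution $\pi$ on $V$ that hits each of the rows with probability at least $k^{-3}$. Each row then contains an example with which a $\pi$-random function disagrees with probability at least $k^{-4}$. Hence a $k^{-4}$-net for the second set system hits all the rows. Its size is at most $r=O(k^6\log k)$.

Finally, for each row over $V$, the tuples in $V^r$ that hit it form a closed set. We have shown that these sets have the finite intersection property. By compactness they have a common member. This proves Lemma D.

For every admissible finite set $T$, fix such a set $C_T$ for $V(T)$. Let $D_T$ be the set of examples agreeing with all members of $C_T$. It is narrow over $V(T)$, and it never contains both $z$ and $\bar z$.

**Lemma E.** *There are $q,\ell\le k^{O(1)}$ such that every admissible finite set $B$ has subsets $T_1,\dots,T_\ell$, each of size at most $q$, with $B\subseteq D_{T_1}\cup\dots\cup D_{T_\ell}$.*

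*Proof of Lemma E.* Let $\rho$ be a distribution on $B$. Let $T\subseteq B$ be a $1/(2r)$-net for the first set system, of size at most $q=O(k^2r\log r)$. Each member of $C_T$ agrees with $T$, and so disagrees with a set of $\rho$-measure less than $1/(2r)$. Hence $\rho(D_T)\ge1/2$.

By the minimax theorem, there is a distribution on the subsets $T\subseteq B$ of size at most $q$ under which every set $\{T\mid z\in D_T\}$, $z\in B$, has probability at least $1/2$.

Suppose that these sets shatter $N$ subsets $T$. The corresponding $C_T$ contain at most $rN$ functions in all. The trace belonging to $z$ is determined by which of these functions disagree with $z$. Sauer's bound gives $2^N\le(rN+1)^{k^2}$, so $N=O(k^2\log k)$. There is therefore a $1/2$-net $T_1,\dots,T_\ell$ with $\ell=O(k^2\log k)$. This proves Lemma E.

We now define the batch strategy. It holds a list $T_1,\dots,T_N$ of sets of examples, and a further set $G$ of examples called *guards*. Write $T=\bigcup_iT_i$ and $D=\bigcup_iD_{T_i}$. On a batch $B$ it does the following.

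(A) Append to the list the $\ell$ sets that Lemma E gives for $B$, thereby enlarging $T$ and $D$.

(B) Put $G'=G\cup\{z\in B\mid\bar z\in D\}$.

(C) Let the new $G$ be an inclusion-minimal subset of $G'$ with $V(T\cup G)=V(T\cup G')$.

If all functions of $V(T\cup G)$ have the same value at $x$, the hypothesis takes this value. Otherwise it takes the value given by the first $D_{T_i}$ that contains an example at $x$, and 0 if there is none.

*Claim 1.* The strategy is consistent.

The set $V(T\cup G)$ always contains the target, and it can only shrink over time. Let $z=(x,y)$ be a past example. If $V(T\cup G)$ is unanimous at $x$, its value is $y$.

Otherwise $z$ was not put into $G'$ when its batch was processed. At that time, therefore, $\bar z\notin D$, while $z\in D$ by step (A). New sets are only appended to the list. So the first $D_{T_i}$ with an example at $x$ contains $z$.

*Claim 2.* $|G|\le(k-1)N$.

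By minimality, each $z\in G$ has a function $f_z\in V(T)$ that disagrees with $z$ and agrees with all other guards. Since there are only two values, $f_z$ agrees with $\bar z$ and disagrees with $\bar z'$ for every other guard $z'$. Any $k$ of the pairs $(f_z,\bar z)$ thus form a row over $V(T)\subseteq V(T_i)$.

By narrowness, each $D_{T_i}$ contains $\bar z$ for at most $k-1$ guards $z$. Every guard has $\bar z\in D$, so the claim follows.

After $t$ batches we have $N=t\ell$, so at most $t\ell(q+k)$ examples are held. The bit string records the batch boundaries. It also records, with $\ell$ bits per stored example, to which sets $T_i$ of its own batch that example belongs. This proves (1).

For (2), let the $j$-th batch have length $j$. Both the number of batches and the length of the buffer are then $O(\sqrt L)$. q.e.d.

Theorems 3 and 4 give the announced characterization.

**Corollary 5.** *For every two-valued class $U$ the following are equivalent.*

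(1) *$g(U)$ is finite.*

(2) *$U$ does not require rote learning.*

(3) *$U$ has a consistent randomized incremental strategy of size $o(L)$.*

(4) *$U$ has a consistent deterministic incremental strategy of size $O(\sqrt L)$.*

### 4.3. Optimality of the Exponent 1/2

One might hope to merge the records of old batches and so obtain bounded memory. The next theorem shows that this is impossible in general.

**Theorem 6.** *There is a class $U$ of two-valued recursive functions with $g(U)\le6$ for which every consistent randomized incremental strategy has size $\Omega(\sqrt L)$. Every consistent randomized batch strategy for $U$ needs size $\Omega(t)$ within $t$ batches.*

*Proof.* Let $X$ be the set of non-empty finite sequences of natural numbers. Let $p$ range over the infinite sequences that are eventually zero. One sequence is *left of* another if they differ at a common position and the former is smaller at the first such position.

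For $x\in X$, let $A_x$ be the set of all $p$ that are left of $x$ with its last entry removed. These sets are initial segments of the lexicographic order, so any two are comparable by inclusion. For every $p$ and every non-empty prefix $v$ of $p$, the class $U$ contains the function given by

$$f_{p,v}(x)=1\iff p\in A_x,\ \text{ or }x\text{ is a prefix of }p\text{ other than }v.$$

*Claim 1.* $g(U)\le6$.

A 7-grid contains a 4-grid whose examples all have the same value. Its sixteen points are distinct. Let $x^\circ$ be one of them with the largest set $A_{x^\circ}$.

*Case 1.* The common value is 0.

Discard the row of $x^\circ$. The remaining functions vanish at $x^\circ$, so their sequences $p$ lie in none of the sixteen sets $A_x$. In a remaining row, any two points receive value 1 from a third function. They are therefore prefixes of one sequence. So the points of the row form a chain $x_1,\dots,x_4$ of increasing length. The function $f_{p,v}$ paired with $x_1$ is 1 at $x_2$ and 0 at $x_1$. Hence $v=x_1$.

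Let $x_1',\dots,x_4'$ be a second remaining row. Up to exchanging the two rows, either $x_1'$ is a proper prefix of $x_1$, or $x_1$ is left of $x_1'$. In the first case $f_{p,v}(x_1')=1$. In the second case $p\in A_{x_2'}$. Both are contradictions.

*Case 2.* The common value is 1.

Some function in the row of $x^\circ$ vanishes at $x^\circ$, so its sequence lies in none of the sixteen sets. This function is 1 at all points of another row. Those points therefore form a chain $x_1,\dots,x_4$ of increasing length.

Let $f_{p,v}$ be paired with $x_3$. It vanishes at $x_4$, and $A_{x_3}\subseteq A_{x_4}$, so $p\notin A_{x_3}$. Since it is 1 at $x_3$, this point is a prefix of $p$. But then $f_{p,v}$ is 1 at $x_1$ or at $x_2$, a contradiction.

*Claim 2.* For large even $m$, size $cm$ does not suffice for $m+1$ batches of at most $m$ examples each.

Fix a deterministic strategy of this size, and choose $j\in[m]$ uniformly. We construct $p_1,\dots,p_m$ in $m$ rounds. In round $l$, draw fresh fair bits $\beta_1,\dots,\beta_m$. For $i=1,\dots,m$, feed the point $p_1\cdots p_{l-1}$ extended by the entry $2i-\beta_i$, with value 0. Then draw a fresh uniform $i\in[m]$ and put

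$$p_l=\begin{cases}2i-\beta_i,&\text{if }l=j,\\2i-1+\beta_i,&\text{if }l\ne j.\end{cases}$$

Let $M$ be the state after round $m$, and put $z_l=(p_1\cdots p_l,\,0)$. Exactly one of these examples has been fed, namely $z_j$.

Compare this with the experiment that uses the second formula in round $j$ too. Condition on $j$ and the earlier rounds. By $(*)$, under either formula the state after round $j$, together with $p_j$, is within $\varepsilon$ of that state together with an independent uniform element of $[2m]$. The later rounds follow the same rule in both experiments. So the two laws of $(M,z_1,\dots,z_m,j)$ are within $2\varepsilon$.

In the second experiment $j$ is independent of the rest. Hence Lemma C applies, and the strategy succeeds with probability less than $1/2$.

It remains to check that the input is admissible. Extend $p$ by zeros and put $v=p_1\cdots p_j$. For each point $x$ fed in the $m$ rounds we have $p\notin A_x$, and $x$ is a prefix of $p$ only if $x=v$. Thus $f_{p,v}(x)=0$. Moreover, $f_{p,v}$ agrees with $\bar z_l$ for all $l\neq j$.

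The same argument applies if the $m^2+m/2$ examples arrive one at a time. q.e.d.

## 5. Boolean Functions and Inconsistency

An example for a function of $n$ Boolean variables takes $n+1$ bits, so we may now count all memory in bits. Because Theorem 4 is polynomial in $g$, it yields a criterion of the kind Wiehagen and Zeugmann asked for, with memory as the resource.

**Corollary 7.** *For each $n$, let $U_n$ be a class of Boolean functions of $n$ variables. The following are equivalent.*

(1) *$g(U_n)\le n^{O(1)}$.*

(2) *There are consistent deterministic batch strategies using $t\cdot n^{O(1)}$ bits for $t$ batches.*

(3) *There are consistent randomized strategies using $n^{O(1)}$ bits for two batches.*

(4) *There are consistent deterministic incremental strategies using $n^{O(1)}\sqrt L$ bits.*

(5) *For some $\eta>0$, there are consistent randomized incremental strategies using $n^{O(1)}L^{1-\eta}$ bits.*

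*Proof.* By Theorem 4, (1) implies (2) and (4), which in turn imply (3) and (5). Conversely, apply Theorem 3(2) with the largest even $m\le g(U_n)$. Unless $m$ is bounded, (3) gives $cm\le n^{O(1)}$, and (5) gives $cm\le n^{O(1)}(3m/2)^{1-\eta}$. Either inequality implies (1). q.e.d.

The conjectured advantage of inconsistent incremental learning now follows by exhibiting a grid. We do this for Boolean functions and for the pattern languages studied by Wiehagen and Zeugmann. Recall that a pattern is a word of constants and variables. Its language consists of the words obtained by substituting non-empty words for the variables.

**Theorem 8.**

(1) *There is a class of decision lists in $2n$ variables for which every consistent incremental strategy needs $\Omega(2^n)$ bits. The perceptron algorithm learns this class with $O(n\log n)$ bits, polynomial time per example and $n^{O(1)}$ mind changes. It converges to the target whenever every example recurs infinitely often.*

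(2) *Every consistent incremental strategy for the pattern languages over $\{a,b\}$ needs $\Omega(2^n)$ bits on positive and negative examples of length $8n+1$.*

*Both lower bounds hold for randomized strategies and arbitrary hypotheses.*

*Proof.* (1) For $\alpha,\beta\in\{0,1\}^n$, let $f_{\alpha,\beta}(\alpha',\beta')=1$ iff $\alpha'=\alpha$ and $\beta'\ne\beta$. This is a decision list: a mismatch with $\alpha$ gives 0, then a mismatch with $\beta$ gives 1, and the default is 0. With the examples $((\alpha,\beta),0)$ these functions form a $2^n$-grid, so Theorem 3(2) applies.

Let $d$ denote Hamming distance. The function has value 1 iff $d(\beta,\beta')-n\,d(\alpha,\alpha')>1/2$. The left side is an affine function of the input with integer coefficients of size $O(n^2)$. The perceptron makes at most $(R/\gamma)^2$ updates on vectors of norm at most $R$ that are separated with margin $\gamma$ (Novikoff, 1962). Here this is $n^{O(1)}$, so each weight needs $O(\log n)$ bits. The last hypothesis agrees with every example that recurs infinitely often.

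(2) For $\alpha\in\{a,b\}^n$ and $\beta\in\{0,1\}^n$, define the pattern and the word

$$\pi_{\alpha,\beta}=\alpha\,b\,x_1b\,y_1b\cdots x_nb\,y_nb\,u_1\cdots u_nx_0,$$

$$w_{\alpha,\beta}=\alpha\,b\,a^{1+\beta_1}b\,a^{2-\beta_1}b\cdots a^{1+\beta_n}b\,a^{2-\beta_n}b\,a^{2n}.$$

Here $u_i$ is the variable $x_i$ if $\beta_i=1$, and the variable $y_i$ otherwise.

If $\pi_{\alpha,\beta}$ generates $w_{\alpha',\beta'}$, then $\alpha'=\alpha$. Counting the letters $b$ forces $x_i=a^{1+\beta_i'}$ and $y_i=a^{2-\beta_i'}$. So $u_i$ has length 2 if $\beta_i=\beta_i'$, and length 1 otherwise. There is room for a non-empty $x_0$ exactly when $\beta\ne\beta'$. Thus the word is generated iff $\alpha'=\alpha$ and $\beta'\neq\beta$, and we again have a $2^n$-grid. q.e.d.

In contrast to (2), the inconsistent algorithm of Lange and Wiehagen (1991) identifies every pattern language while keeping only its current pattern. Note also that Theorem 8 uses no complexity assumption. In (1), a consistent hypothesis is easy to compute when all data are at hand, cf. Rivest (1987).

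## 6. Conclusions

A consistent incremental learner must either keep all but a constant number of its examples, or it can manage with polynomially less memory than its input. The largest sublinear exponent is $2/3$ for arbitrary functions and $1/2$ for two-valued ones. In the two-valued case the grid number decides between the alternatives. The proof also says which data may be disregarded: an example can go once it is forced by the stored examples, or once a narrow set covers it and none contradicts it.

Our upper bounds concern memory only. We do not claim that the strategy of Theorem 4 is efficient, or even computable on an infinite domain. The following problems remain open.

- Which growth rates occur below the two gaps, and which classes need only bounded memory?
- What is the largest sublinear exponent for functions with a fixed finite number of values greater than two?
- For which classes can the strategy of Theorem 4 be run in polynomial time?

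## 7. References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.K. (1989), Learnability and the Vapnik–Chervonenkis dimension, *Journal of the ACM* **36**, 929–965.

Chen, X., Papadimitriou, C., and Peng, B. (2022), Memory bounds for continual learning, arXiv:2204.10830.

Chudnovsky, M., E S, A., and Lokshtanov, D. (2025), (Treewidth, clique)-boundedness and poly-logarithmic tree-independence, arXiv:2510.15074.

Daumé III, H., Phillips, J.M., Saha, A., and Venkatasubramanian, S. (2012), Protocols for learning classifiers on distributed data, arXiv:1202.6078.

David, O., Moran, S., and Yehudayoff, A. (2016), Supervised learning through the lens of compression, *in* "Advances in Neural Information Processing Systems 29."

Floyd, S. (1989), Space-bounded learning and the Vapnik–Chervonenkis dimension, *in* "Proceedings 2nd Workshop on Computational Learning Theory."

Hanneke, S. (2024), The star number and eluder dimension: elementary observations about the dimensions of disagreement, *in* "Proceedings 37th Conference on Learning Theory."

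Hanneke, S., and Yang, L. (2015), Minimax analysis of active learning, *Journal of Machine Learning Research* **16**, 3487–3602.

Harutyunyan, A., Le, T.-N., Newman, A., and Thomassé, S. (2018), Domination and fractional domination in digraphs, *Electronic Journal of Combinatorics* **25**(3).

Haussler, D., and Welzl, E. (1987), $\varepsilon$-nets and simplex range queries, *Discrete and Computational Geometry* **2**, 127–151.

Helmbold, D., Sloan, R., and Warmuth, M.K. (1990), Learning nested differences of intersection-closed concept classes, *Machine Learning* **5**, 165–196.

Jain, S., Lange, S., and Zilles, S. (2007), Consistent and conservative iterative learning, National University of Singapore, Technical Report TRC3/07.

Kane, D.M., Livni, R., Moran, S., and Yehudayoff, A. (2019), On communication complexity of classification problems, *in* "Proceedings 32nd Conference on Learning Theory"; arXiv:1711.05893.

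Knoblauch, J., and Diethe, T. (2026), Optimal continual learning, revisited, arXiv:2612.28835.

Lange, S., and Wiehagen, R. (1991), Polynomial-time inference of arbitrary pattern languages, *New Generation Computing* **8**, 361–370.

Lange, S., and Zeugmann, T. (1996), Incremental learning from positive data, *Journal of Computer and System Sciences* **53**, 88–103.

Littlestone, N., and Warmuth, M.K. (1986), Relating data compression and learnability, University of California, Santa Cruz, manuscript.

Moran, S., and Yehudayoff, A. (2016), Sample compression schemes for VC classes, *Journal of the ACM* **63**(3).

Novikoff, A.B.J. (1962), On convergence proofs on perceptrons, *in* "Proceedings Symposium on the Mathematical Theory of Automata," pp. 615–622.

Rivest, R.L. (1987), Learning decision lists, *Machine Learning* **2**, 229–246.

Sauer, N. (1972), On the density of families of sets, *Journal of Combinatorial Theory, Series A* **13**, 145–147.

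Wiehagen, R. (1976), Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, *Journal of Information Processing and Cybernetics (EIK)* **12**, 93–99.

Wiehagen, R., and Zeugmann, T. (1995), Learning and consistency, *in* "Algorithmic Learning for Knowledge-Based Systems" (K.P. Jantke and S. Lange, Eds.), Lecture Notes in Artificial Intelligence 961, pp. 1–24, Springer-Verlag.
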